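\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\VV}{\mathcal V}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\boldsymbol L}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Id}{\operatorname{Id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
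\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{The exact cost of splitting $L$-infimal convolutions\\ in strongly convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strongly convex problems involving $L$-infimal convolutions that have a Kuhn--Tucker point within known bounds. The functions are known, the dimension is unrestricted, and only products with linear operators are counted. Suppose that the operator inside each convolution has its own budget of products, that the other products are unlimited, and that the norm bound on the outer linear operator is not too small. We determine the minimax squared distance to the solution exactly, for deterministic and randomized methods alike. When the other operators have budgets too, we determine it within a factor of three. For one convolution, we also show that the nonincreasing sequences of squared errors that can be forced on a single instance are, up to scaling, the summable ones.
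\end{abstract}

\section{Introduction}

Primal-dual splitting methods for problems with infimal convolutions were developed in \cite{CP12,Vu13}; see also \cite{Condat}. Recently, V\~u and V\~u \cite{VV} extended them to the $L$-infimal convolution, in which a linear operator acts inside the convolution. With $O$ denoting that operator, this operation and the infimal postcomposition are
\[
g\,\square_O\,\psi\colon s\mapsto\inf_y\big(g(y)+\psi(s-Oy)\big),
\qquad
W\triangleright\ell\colon s\mapsto\inf_{Wu=s}\ell(u).
\]
We consider the strongly convex case of \cite[Problem 1.1]{VV}.

\begin{problem}\label{p:1}
Let $\HH$ and $(\GG_i,\XX_i,\YY_i)_{1\le i\le m}$ be real Hilbert spaces. Let $f\in\Gamma_0(\HH)$, let $h\colon\HH\to\RR$ be convex with a Lipschitzian gradient, let $z\in\HH$, and suppose that $F=f+h-\scal{z}{\cdot}$ is $\mu_0$-strongly convex. For every $i$, let $g_i\in\Gamma_0(\YY_i)$, let $\ell_i\in\Gamma_0(\XX_i)$ be $\mu_i$-strongly convex, let $r_i\in\GG_i$, and let $L_i$, $O_i$, $W_i$ be bounded linear operators from $\HH$, $\YY_i$, $\XX_i$ to $\GG_i$. The problem is to
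\begin{equation}\label{e:prob}
\underset{x\in\HH}{\text{minimize}}\;\;
F(x)+\sum_{i=1}^m\big(g_i\,\square_{O_i}(W_i\triangleright\ell_i)\big)(L_ix-r_i).
\end{equation}
We assume that there is a Kuhn--Tucker point $(\bar x,\bar y,\bar u,\bar v)$, that is,
\begin{equation}\label{e:kkt}
\begin{cases}
-\sum_{i=1}^mL_i^*\bar v_i\in\partial F(\bar x),\\
(\forall i)\quad O_i^*\bar v_i\in\partial g_i(\bar y_i),\quad
W_i^*\bar v_i\in\partial\ell_i(\bar u_i),\quad
L_i\bar x-r_i=O_i\bar y_i+W_i\bar u_i.
\end{cases}
\end{equation}
\end{problem}

Adding the subgradient inequalities in \eqref{e:kkt} shows that $\bar x$ is the unique solution to \eqref{e:prob}.

The algorithm of \cite[Theorem 4.5]{VV} is fully split: it uses each $O_i$ only through products with $O_i$ and $O_i^*$. Its iterates converge strongly in Problem \ref{p:1}. When $h$ is strongly convex, \cite[Theorem 3.2(ii)]{VV} gives moreover
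\begin{equation}\label{e:l2}
\sum_{k\in\NN}\|x_k-\bar x\|^2<+\infty.
\end{equation}
One might hope for much more, because strong convexity yields $\|x_k-\bar x\|^2=O(1/k^2)$ for ordinary composite problems \cite{ChP11}. Our objective is to find out how much any fully split method can achieve.

\begin{problem}\label{p:2}
Suppose that $\|O_i\|\le o_i$, $\|\bar y_i\|\le R_i$ and $\|\bar v_i\|\le S_i$. Find the least worst-case value of $\mu_0\EE\|\widehat x-\bar x\|^2$ over all methods that compute $\widehat x$ with at most $n_i$ products with $O_i$ or $O_i^*$, for every $i$.
\end{problem}

If the other products are unlimited and the bound on $(L_i)_{1\le i\le m}$ is not too small, the answer is exactly
\begin{equation}\label{e:answer}
\sum_{i=1}^m\frac{o_iR_iS_i}{n_i+1}.
\end{equation}
Thus the $L$-infimal convolution rules out acceleration, and randomization does not help. Moreover, the errors of the $m$ convolutions simply add, although they are coupled through $x$ and their budgets are unrelated. We also show that no method improves on \eqref{e:l2}, even by a rate whose constant depends on the instance.

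Section \ref{s:2} fixes the computational model. Section \ref{s:3} presents an algorithm in which each linear operator is used at its own pace. Section \ref{s:4} proves the lower bounds. The proofs do not rely on the results of \cite{VV}.

\section{Notations and Background}\label{s:2}

We follow \cite{BC}. In particular, $\NN=\{0,1,\ldots\}$, $\Gamma_0(\HH)$ is the class of proper lower semicontinuous convex functions on $\HH$, and $\iota_C$ is the indicator function of $C$. If $\varphi\in\Gamma_0(\HH)$ is $\mu$-strongly convex with $\mu\ge0$, then
\begin{equation}\label{e:mono}
a\in\partial\varphi(p),\ \bar a\in\partial\varphi(\bar p)
\quad\Longrightarrow\quad
\scal{p-\bar p}{a-\bar a}\ge\mu\|p-\bar p\|^2.
\end{equation}
We set $\GG=\bigoplus_{i=1}^m\GG_i$ and $\LL\colon x\mapsto(L_ix)_{1\le i\le m}$. The orthogonal projector onto a subspace $P$ is $\Pi_P$. From now on, a \emph{product} with $K$ is one evaluation of $K$ or of $K^*$.

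\begin{definition}\label{d:model}
Fix strictly positive numbers $\mu_0$, $\kappa_0$ and $(\mu_i,o_i,w_i,R_i,S_i)_{1\le i\le m}$.
\begin{enumerate}
\item An instance of Problem \ref{p:1} is \emph{admissible} if $\|\LL\|\le\kappa_0$, $\|O_i\|\le o_i$, $\|W_i\|\le w_i$, and some Kuhn--Tucker point satisfies $\|\bar y_i\|\le R_i$ and $\|\bar v_i\|\le S_i$ for every $i$.
\item A \emph{method} knows these numbers, the spaces, the vectors $r_i$ and all the functions. It learns about $\LL$, $O_i$ and $W_i$ only through products. Its requests and its output $\widehat x$ are measurable functions of a random seed and of the previous answers.
\item Let $n_i\in\NN$ and let $N_0,\ldots,N_m$ be strictly positive integers. A method has these \emph{budgets} if it always makes at most $n_i$ products with $O_i$, $2N_i-1$ with $W_i$, and $2N_0$ with $\LL$. A budget may also be $+\infty$, which permits any finite number of products.
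\item $\Err$ is the infimum, over methods with the given budgets, of the supremum of $\mu_0\EE\|\widehat x-\bar x\|^2$ over admissible instances.
\end{enumerate}
\end{definition}

\begin{notation}\label{n:abc}
For $i\in\{1,\ldots,m\}$, with the convention $1/\infty=0$, set
\[
a_i=\frac{o_iR_iS_i}{n_i+1},\qquad
b_i=\frac{w_i^2S_i^2}{4\mu_iN_i(N_i+1)},\qquad
c_i=\frac{\kappa_0^2S_i^2}{\mu_0(2N_0+1)^2}.
\]
\end{notation}

The next fact is standard; a one-sided version is \cite[Theorem 3.1]{DEM}.

\begin{lemma}\label{l:haar}
Let $U$ be a Haar distributed orthogonal matrix. Suppose that finitely many products $U\alpha$ or $U^*\alpha'$ are requested in turn, each request being a measurable function of the previous answers. Let $P$ be the span of the vectors $\alpha$ and $U^*\alpha'$. Then the answers determine $P$ and $U|_P$. Conditionally on the answers, $U|_{P^\perp}$ is a uniformly distributed isometry onto $(UP)^\perp$.
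\end{lemma}

\begin{proof}
Let $V$ be a uniformly distributed isometry between two Euclidean spaces of equal dimension, and let $e$ be a unit vector. By invariance, $Ve$ is uniform on the sphere and, given $Ve$, the isometry $V|_{e^\perp}$ is uniform. The same holds for $V^*$. Apply this inductively to $V=U|_{P^\perp}$ and to the component of the new request in $P^\perp$ or in $(UP)^\perp$.
\end{proof}

\section{Algorithm and error estimates}\label{s:3}

We regard Problem \ref{p:1} as made of $2m+1$ \emph{terms} $(K,\varphi)$, namely $(-\LL,F)$, $(W_i,\ell_i)$ and $(O_i,g_i)$. In each term, $\|K\|\le\kappa$, the function $\varphi$ is $\mu$-strongly convex, and \eqref{e:kkt} gives a point $\bar p$ with $K^*\bar v\in\partial\varphi(\bar p)$. Here $(\kappa,\mu,\bar p)$ is, respectively,
\[
(\kappa_0,\mu_0,\bar x),\qquad(w_i,\mu_i,\bar u_i),\qquad(o_i,0,\bar y_i).
\]
Within a term of index $i\ge1$, the symbols $v$ and $\bar v$ stand for $v_i$ and $\bar v_i$.

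The algorithm builds a step function $v\colon[0,1[\,\to\GG$. Each term cuts $[0,1[$ into its own windows and performs products only at their endpoints.

\begin{algorithm}\label{a:1}
Let all budgets be finite. Give each term a partition of $[0,1[$ into consecutive half-open intervals $I_j$, parameters $\lambda_j$, and a starting pair, as follows.
\begin{itemize}
\item[(a)] For $(-\LL,F)$ with $N=N_0$, and for $(W_i,\ell_i)$ with $N=N_i$, use $I_1,\ldots,I_N$ and
\[
|I_j|=\frac{2j}{N(N+1)},\qquad\lambda_j=2\mu j,\qquad(p_1,q_1)=(\operatorname{argmin}\varphi,0).
\]
\item[(b)] For $(O_i,g_i)$ with $n_i=2N-1$, use $I_1,\ldots,I_N$ and
\[
|I_j|=\frac2{n_i+1},\qquad\lambda_j=\lambda=\frac{o_iS_i}{R_i},\qquad(p_1,q_1)=(\prox_{\varphi/\lambda}0,0).
\]
\item[(c)] For $(O_i,g_i)$ with $n_i=2N$, use $I_0,\ldots,I_N$, where $|I_0|=1/(n_i+1)$ and $(p_0,q_0)=(0,0)$. The other lengths and the parameters are as in (b).
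\end{itemize}
On its window $I_j$, a term contributes
\begin{equation}\label{e:s}
s_K(t)=Kp_j+\frac{\kappa^2}{\lambda_j}\big(v(t)-q_j\big),
\end{equation}
and $v(t)$ is defined by
\begin{equation}\label{e:balance}
s_{-\LL}(t)+\big(s_{O_i}(t)+s_{W_i}(t)+r_i\big)_{1\le i\le m}=0.
\end{equation}
At the end of $I_j$, the term computes
\begin{equation}\label{e:update}
\left\lfloor
\begin{array}{l}
\widetilde v_j=|I_j|^{-1}\int_{I_j}v(t)\,dt\\[1mm]
q_{j+1}=2\widetilde v_j-q_j\quad\text{if }j\ge1,\qquad q_1=\widetilde v_0\quad\text{if }j=0\\[1mm]
\zeta_j=\prox_{\varphi/\lambda_j}\big(p_j+\lambda_j^{-1}K^*q_{j+1}\big)\\[1mm]
p_{j+1}=\zeta_j+(\lambda_j/\lambda_{j+1})(\zeta_j-p_j).
\end{array}\right.
\end{equation}
At time $1$, only the term $(-\LL,F)$ performs \eqref{e:update}. The output $\widehat x$ is its point $\zeta_{N_0}$.
\end{algorithm}

Equation \eqref{e:balance} is solved for each $v_i(t)$ by dividing by a strictly positive scalar. Hence $v$ is constant between consecutive endpoints of the windows, the integrals are finite sums, and the algorithm runs from left to right in finitely many steps.

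\begin{theorem}\label{t:upper}
Algorithm \ref{a:1} respects the budgets and, on every admissible instance,
\[
\mu_0\|\widehat x-\bar x\|^2\le\sum_{i=1}^m(a_i+b_i+c_i).
\]
\end{theorem}

\begin{proof}
Before time $1$, a term of type (a) or (b) evaluates $K$ at $N$ points and $K^*$ at $N-1$ points. A term of type (c) evaluates each at $N$ points, since $Kp_0=0$ needs no product. The output takes one more evaluation of $\LL^*$. This proves the first claim.

Fix a term. We shall bound from below
\[
J_K=\int_0^1\scal{s_K(t)-K\bar p}{v(t)-\bar v}\,dt.
\]
For the analysis, we apply \eqref{e:update} at $j=N$ as well. Define
\begin{align}
E_\lambda^\pm(p,q)&=\lambda^2\|p-\bar p\|^2\pm2\lambda\scal{K(p-\bar p)}{q-\bar v}+\kappa^2\|q-\bar v\|^2\label{e:E1}\\
&=\|\lambda(p-\bar p)\pm K^*(q-\bar v)\|^2+\Delta(q),\label{e:E2}
\end{align}
where $\Delta(q)=\kappa^2\|q-\bar v\|^2-\|K^*(q-\bar v)\|^2\ge0$. Set $E_j^-=E^-_{\lambda_j}(p_j,q_j)$ and $E_j^+=E^+_{\lambda_j}(p_j,q_{j+1})$.

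\emph{One window.} By \eqref{e:s}, the integrand of $J_K$ on $I_j$ is a convex function of $v(t)$. For $j\ge1$, Jensen's inequality gives
\begin{align}
\frac{4\lambda_j}{|I_j|}\int_{I_j}\scal{s_K-K\bar p}{v-\bar v}\,dt
&\ge4\lambda_j\scal{K(p_j-\bar p)}{\widetilde v_j-\bar v}+4\kappa^2\scal{\widetilde v_j-q_j}{\widetilde v_j-\bar v}\notag\\
&=E_j^+-E_j^-.\label{e:window}
\end{align}
The equality follows from \eqref{e:E1} and $q_{j+1}+q_j=2\widetilde v_j$.

\emph{One update.} We have $\lambda_j(p_j-\zeta_j)+K^*q_{j+1}\in\partial\varphi(\zeta_j)$. Put $d=\zeta_j-\bar p$ and $d'=\lambda_j(p_j-\zeta_j)+K^*(q_{j+1}-\bar v)$. Then $\scal{d}{d'}\ge\mu\|d\|^2$ by \eqref{e:mono}, while \eqref{e:update} and \eqref{e:E2} give
\[
E_j^+=\|\lambda_jd+d'\|^2+\Delta(q_{j+1}),\qquad
E_{j+1}^-=\|\lambda_{j+1}d-d'\|^2+\Delta(q_{j+1}).
\]
In all three cases $\lambda_{j+1}=\lambda_j+2\mu$. Therefore
\begin{equation}\label{e:step}
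E_j^+-E_{j+1}^-=2(\lambda_j+\lambda_{j+1})\big(\scal{d}{d'}-\mu\|d\|^2\big)\ge0.
\end{equation}
Since $\scal{d}{\lambda_jd+d'}\ge(\lambda_j+\mu)\|d\|^2$, the Cauchy--Schwarz inequality also yields
\begin{equation}\label{e:last}
E_j^+\ge(\lambda_j+\mu)^2\|\zeta_j-\bar p\|^2.
\end{equation}

\emph{Case (a).} Since $0\in\partial\varphi(p_1)$, \eqref{e:mono} gives
\[
E_1^-=4\mu\big(\mu\|p_1-\bar p\|^2+\scal{p_1-\bar p}{K^*\bar v}\big)+\kappa^2\|\bar v\|^2\le\kappa^2\|\bar v\|^2.
\]
Moreover, $4\lambda_j/|I_j|=4\mu N(N+1)$ for every $j$. Summing \eqref{e:window} and using \eqref{e:step} and \eqref{e:last}, we obtain
\begin{equation}\label{e:Ja}
4\mu N(N+1)J_K\ge\mu^2(2N+1)^2\|\zeta_N-\bar p\|^2-\kappa^2\|\bar v\|^2.
\end{equation}
In particular, $J_{W_i}\ge-b_i$.

\emph{Case (b).} Set $M=\lambda^2\|\bar p\|^2+\kappa^2\|\bar v\|^2\le2o_i^2S_i^2$. Since $-\lambda p_1\in\partial\varphi(p_1)$, \eqref{e:mono} gives $\scal{p_1-\bar p}{K^*\bar v}\le-\lambda\scal{p_1-\bar p}{p_1}$. Hence
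\begin{equation}\label{e:init}
E_1^-\le\lambda^2\big(\|p_1-\bar p\|^2-2\scal{p_1-\bar p}{p_1}\big)+\kappa^2\|\bar v\|^2=M-\lambda^2\|p_1\|^2\le2o_i^2S_i^2.
\end{equation}
Here $4\lambda/|I_j|=2\lambda(n_i+1)$. The same summation gives $2\lambda(n_i+1)J_{O_i}\ge-2o_i^2S_i^2$, that is, $J_{O_i}\ge-a_i$.

\emph{Case (c).} With the same $M$, Jensen's inequality on $I_0$ gives
\begin{align*}
2\lambda(n_i+1)\int_{I_0}\scal{s_K-K\bar p}{v-\bar v}\,dt
&\ge2\kappa^2\scal{q_1}{q_1-\bar v}-2\lambda\scal{K\bar p}{q_1-\bar v}\\
&=E_0^+-M+\kappa^2\|q_1\|^2.
\end{align*}
Adding \eqref{e:window} for $1\le j\le N$ and using \eqref{e:step} and $E_N^+\ge0$, we get $J_{O_i}\ge-a_i$ again.

\emph{Conclusion.} By \eqref{e:kkt}, the vectors $K\bar p$ satisfy the same equation \eqref{e:balance} as the vectors $s_K(t)$. The sum of the $2m+1$ numbers $J_K$ is therefore zero, so that $J_{-\LL}\le\sum_i(a_i+b_i)$. Inserting this in \eqref{e:Ja} for the term $(-\LL,F)$, we find
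\[
\mu_0\|\widehat x-\bar x\|^2\le\frac{4N_0(N_0+1)}{(2N_0+1)^2}\sum_{i=1}^m(a_i+b_i)+\sum_{i=1}^mc_i.\qedhere
\]
\end{proof}

\begin{remark} We comment on the algorithm and its origins.
\begin{enumerate}
\item It uses the proximity operators of $F$ and $\ell_i$, whereas \cite{VV} uses $\prox_f$, $\nabla h$ and $\nabla\ell_i^*$. These operations involve none of the linear operators, and we make no claim about their cost. The budgets and the ratios $S_i/R_i$ are needed in advance.
\item With constant parameters and common windows, \eqref{e:update} is the Chambolle--Pock iteration with relaxation parameter $2$; see \cite{Condat,ChP16} for relaxation. The quantity \eqref{e:E2} comes from its interpretation as a Douglas--Rachford type method \cite{OV}. The growth of $\lambda_j$ in (a) is the acceleration mechanism of \cite{ChP11,DY}; see also \cite{Chari} for two proximable functions.
\item Counting different oracles separately is the purpose of sliding methods \cite{Lan}; see \cite{Nguyen} for multiblock saddle problems. These works bound the counts in order of magnitude. Here the Jensen step in \eqref{e:window} combines arbitrary budgets with no loss, for every $m$. The idea of joining subsystems through an energy inequality is borrowed from the wave variables of control theory \cite{NS}.
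\end{enumerate}
\end{remark}

\section{Lower bounds for structured minimization problems}\label{s:4}

The hard instances hide the solution at the end of a chain of random rotations. We first show that a chain with $k$ links cannot be crossed in $k-1$ rounds.

\begin{lemma}\label{l:hidden}
Let $k\ge1$ and $D>2k$. Let $U_1,\ldots,U_k$ be independent Haar orthogonal $D\times D$ matrices, let $e_0$ be a fixed unit vector, and set $e_j=U_je_{j-1}$. In one round, a strategy chooses vectors $(\alpha_j,\alpha_j')_{1\le j\le k}$ from an independent seed and the earlier answers, and receives all $U_j\alpha_j$ and $U_j^*\alpha_j'$. If $d$ is computed after at most $k-1$ rounds and $\|d\|\le1$, then
\[
\EE\scal{d}{e_k}^2\le\frac{C_k}{D-2k},
\]
where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Fix the strategy, adding idle rounds if necessary. For $0\le n\le k-1$, let $\delta_n$ be the supremum of $\EE\scal{d}{e_{n+1}}^2$ over all $d$ in the unit ball that are determined by the seed and the first $n$ rounds. Then $\delta_0=1/D$.

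Let $n\ge1$ and $U=U_{n+1}$. Let $P$ be the span of the vectors $\alpha_{n+1}$ and $U^*\alpha'_{n+1}$ of the first $n$ rounds. Let $P'$ be the same span without the vector $U^*\alpha_{n+1}'$ of round $n$. The space $P'$ has dimension at most $2n-1$, and it is determined by the seed and the first $n-1$ rounds. Applying the definition of $\delta_{n-1}$ to its Gram--Schmidt basis gives
\[
\EE\|\Pi_{P'}e_n\|^2\le(2n-1)\delta_{n-1}.
\]
Now condition on the seed and on $(U_j)_{j\ne n+1}$. This fixes $e_n$, and Lemma \ref{l:haar} applies to $U$. Given the answers that precede the last one, either $P=P'$, or $P$ is spanned by $P'$ and a uniformly distributed unit vector of $P'^\perp$. Hence
\[
\EE\|\Pi_Pe_n\|^2\le(2n-1)\delta_{n-1}+\frac1{D-2k}.
\]
Finally, let $d$ be as in the definition of $\delta_n$, and condition also on all the answers of the first $n$ rounds. Then $d$ and $U\Pi_Pe_n$ are fixed, and $U\Pi_{P^\perp}e_n$ is uniform on a centered sphere of radius at most $1$ in $(UP)^\perp$. Thus
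\[
\EE\scal{d}{e_{n+1}}^2\le\EE\|\Pi_Pe_n\|^2+\frac1{D-2k}.
\]
It follows that $\delta_n\le(2n-1)\delta_{n-1}+2/(D-2k)$, and we conclude by induction.
\end{proof}

We shall use Lemma \ref{l:hidden} through the following inequality. If $x\in\RR^D$, $\tau\in\RR$, and $d=x/\|x\|$ (with $d=0$ if $x=0$), then
\begin{equation}\label{e:line}
\|x-\tau e_k\|^2\ge\tau^2\big(1-\scal{d}{e_k}^2\big).
\end{equation}

\begin{notation}\label{n:chain}
A \emph{chain} with $k$ links has levels $0,\ldots,k$. Each level is a copy of $\RR^D$, and the levels are alternately called primal and dual. Let $\ZZ$ be the direct sum of the primal levels and $\VV$ that of the dual levels. Choose strictly positive numbers $\kappa$, $\pi_1,\ldots,\pi_k$, and $\rho_j$ for each primal level $j$. Put $\pi_0=\pi_{k+1}=\rho_{-1}=\rho_{k+1}=0$, and define $\xi_j>0$ by
\[
\xi_j^2=\frac{\pi_j+\pi_{j+1}}{\rho_j}\quad(j\text{ primal}),\qquad
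\xi_j^2=\frac{\pi_j\rho_{j-1}+\pi_{j+1}\rho_{j+1}}{\kappa^2}\quad(j\text{ dual}).
\]
With $U_j$ and $e_j$ as in Lemma \ref{l:hidden}, define $K\colon\ZZ\to\VV$ by
\begin{equation}\label{e:K}
\scal{Kp}{v}=\sum_{\substack{1\le j\le k\\ j\text{ primal}}}\frac{\pi_j}{\xi_{j-1}\xi_j}\scal{U_jv_{j-1}}{p_j}
-\sum_{\substack{1\le j\le k\\ j\text{ dual}}}\frac{\pi_j}{\xi_{j-1}\xi_j}\scal{U_jp_{j-1}}{v_j}.
\end{equation}
Let $\bar p\in\ZZ$ and $\bar v\in\VV$ have the component $\xi_je_j$ at level $j$. Note that one round suffices to compute a product with $K$.
\end{notation}

\begin{lemma}\label{l:chain}
In Notation \ref{n:chain}, $\|K\|\le\kappa$ and
\begin{gather}
\|\bar p\|^2=\sum_{j\ \mathrm{primal}}\frac{\pi_j+\pi_{j+1}}{\rho_j},\qquad
\|\bar v\|^2=\frac1{\kappa^2}\sum_{j\ \mathrm{primal}}\rho_j(\pi_j+\pi_{j+1}),\label{e:norms}\\
(K\bar p)_j=\frac{\pi_{j+1}-\pi_j}{\xi_j}\,e_j\quad(j\ \mathrm{dual}),\qquad
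(K^*\bar v)_j=\rho_j\frac{\pi_j-\pi_{j+1}}{\pi_j+\pi_{j+1}}\,\bar p_j\quad(j\ \mathrm{primal}).\label{e:action}
\end{gather}
\end{lemma}

\begin{proof}
The identities follow from the definitions and from $U_je_{j-1}=e_j$. For $1\le j\le k$, let $j'$ be the primal and $j''$ the dual element of $\{j-1,j\}$. The Cauchy--Schwarz inequality in \eqref{e:K} gives
\[
\scal{Kp}{v}^2\le
\bigg(\sum_{j=1}^k\frac{\pi_j\|p_{j'}\|^2}{\rho_{j'}\xi_{j'}^2}\bigg)
\bigg(\sum_{j=1}^k\frac{\pi_j\rho_{j'}\|v_{j''}\|^2}{\xi_{j''}^2}\bigg)
=\kappa^2\|p\|^2\|v\|^2.\qedhere
\]
\end{proof}

We can now solve Problem \ref{p:2}.

\begin{theorem}\label{t:exact}
In Definition \ref{d:model}, suppose that
\begin{equation}\label{e:side}
(\forall i\in\{1,\ldots,m\})\qquad
\kappa_0^2\ge\mu_0\max\Big\{\frac{o_iR_i}{S_i},\frac{w_i^2}{2\mu_i}\Big\}.
\end{equation}
Then, for all budgets,
\begin{equation}\label{e:main}
\sum_{i=1}^m\max\{a_i,b_i,c_i\}\le\Err\le\sum_{i=1}^m(a_i+b_i+c_i).
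\end{equation}
The same bounds hold if only deterministic methods are allowed. In particular:
\begin{enumerate}
\item If $N_0=\cdots=N_m=+\infty$, then $\Err$ equals \eqref{e:answer}.
\item If $N_0=+\infty$ and, for every $i$, $n_i$ or $N_i$ is infinite, then $\Err=\sum_i(a_i+b_i)$.
\item If $N_0$ is the only finite budget, then $\Err=\sum_ic_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{t:upper}, with infinite budgets replaced by arbitrarily large finite ones.

For the lower bound, we build a random finite-dimensional instance from $m$ independent blocks. Let $\HH=\bigoplus_i\HH_i$, $f=0$, $z=0$ and $h=(\mu_0/2)\|\cdot\|^2$. The operator $L_i$ will act on $\HH_i$ only, so that $\|\LL\|=\max_i\|L_i\|$ and \eqref{e:kkt} can be checked block by block. We write $\bar x_i$ for the component of $\bar x$ in $\HH_i$.

A term $(O_i,g_i)$ or $(W_i,\ell_i)$ that is not specified below is \emph{inert}. This means that its operator is $\gamma\Id$ on $\GG_i$, where $\gamma$ is $o_i$ or $w_i$, and that its function is $\gamma S_i\|\cdot\|+(\mu_i/2)\|\cdot\|^2$. Its inclusion in \eqref{e:kkt} then holds at the point $0$ whenever $\|\bar v_i\|\le S_i$.

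If $a_i=b_i=c_i=0$, take $\HH_i=\GG_i=\RR$, $L_i=\kappa_0$, $r_i=0$, and the zero Kuhn--Tucker point. Otherwise, choose a largest number among $a_i,b_i,c_i$, and use the corresponding chain below. In each case $\GG_i=\VV$ and $\bar v_i=\bar v$. If level $0$ is dual, $r_i$ is the vector $-\pi_1e_0/\xi_0$ at level $0$; otherwise $r_i=0$.

\emph{The chain for $a_i$.} Let $k=n_i+1$, let level $k$ be dual, and set
\begin{equation}\label{e:chainO}
\kappa=o_i,\qquad\pi_j\equiv a_i,\qquad\rho_j\equiv o_iS_i/R_i.
\end{equation}
Every link has exactly one primal end, so \eqref{e:norms} gives $\|\bar p\|=R_i$ and $\|\bar v\|=S_i$. By \eqref{e:action}, the vector $\omega=K^*\bar v$ vanishes outside level $0$, and it is not random. Set $O_i=K$, $\bar y_i=\bar p$ and $g_i=\scal{\omega}{\cdot}+\iota_{\{\|\cdot\|\le R_i\}}$. Then $O_i^*\bar v_i\in\partial g_i(\bar y_i)$.

\emph{The chain for $b_i$.} Let $(\kappa,\mu,N)=(w_i,\mu_i,N_i)$ and $k=2N$, and let the even levels be dual. For $\theta>0$, set
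\begin{equation}\label{e:chainW}
\pi_{2j-1}=\frac\theta{2j-1},\qquad\pi_{2j}=\frac\theta{2j+1},\qquad\rho_{2j-1}=2\mu j\qquad(1\le j\le N).
\end{equation}
By \eqref{e:action}, $K^*\bar v=\mu\bar p$. By \eqref{e:norms},
\[
\kappa^2\|\bar v\|^2=\mu\theta\sum_{j=1}^N\frac{8j^2}{4j^2-1}=\mu\theta\,\frac{4N(N+1)}{2N+1}=4\mu N(N+1)\pi_k.
\]
Choose $\theta$ so that $\pi_k=b_i$, which gives $\|\bar v\|=S_i$. Set $W_i=K$, $\bar u_i=\bar p$ and $\ell_i=(\mu_i/2)\|\cdot\|^2$. Then $W_i^*\bar v_i=\nabla\ell_i(\bar u_i)$.

\emph{The operator $L_i$ in these two cases.} Let $\HH_i=\RR^D$, and let $L_i$ be $\beta$ times the inclusion of $\HH_i$ as level $k$, where
\begin{equation}\label{e:beta}
\beta^2=\frac{\mu_0\pi_k}{\xi_k^2}=\frac{\mu_0\kappa^2}{\rho_{k-1}}.
\end{equation}
By \eqref{e:side}, $\beta^2\le\kappa_0^2$. Set $\bar x_i=-\beta\xi_ke_k/\mu_0$. Then $-L_i^*\bar v_i=\mu_0\bar x_i$ and $\mu_0\|\bar x_i\|^2=\pi_k$. At every dual level $j\notin\{0,k\}$ we have $\pi_j=\pi_{j+1}$. Hence \eqref{e:action} gives $K\bar p=L_i\bar x-r_i$, and \eqref{e:kkt} holds.

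\emph{The chain for $c_i$.} Use \eqref{e:chainW} with $(\kappa,\mu,N)=(\kappa_0,\mu_0,N_0)$, and append a primal level $k=2N+1$ with $\pi_k=\pi_{2N}$ and $\rho_k=\mu_0$. Lemma \ref{l:chain} gives
\[
K^*\bar v=\mu_0\bar p,\qquad K\bar p=-r_i,\qquad\kappa_0^2\|\bar v\|^2=\mu_0(2N_0+1)^2\pi_k.
\]
Choose $\theta$ so that $\pi_k=c_i$, which gives $\|\bar v\|=S_i$. With $\HH_i=\ZZ$, $L_i=-K$ and $\bar x_i=\bar p$, \eqref{e:kkt} holds. The component of $\bar x_i$ at level $k$ is $\xi_ke_k$, and $\mu_0\xi_k^2=\pi_k$.

\emph{Conclusion.} Every realization of the instance is admissible, and the data known to the method are not random. In each nontrivial block, $\bar x_i$ has a component $\tau e_k$, where $\mu_0\tau^2=\max\{a_i,b_i,c_i\}$. At most $k-1$ of the products made by the method depend on the rotations of this block. Treat the rotations of the other blocks as part of the seed. Lemma \ref{l:hidden} and \eqref{e:line} then show that the mean of $\mu_0\|\widehat x-\bar x\|^2$ over the seed and the instance is at least
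\[
\big(1-O(1/D)\big)\sum_{i=1}^m\max\{a_i,b_i,c_i\}.
\]
The supremum over instances is no smaller. Letting $D\to+\infty$ proves \eqref{e:main}. In (i)--(iii), at most one of $a_i,b_i,c_i$ is nonzero for each $i$, so the two bounds coincide.
\end{proof}

\begin{remark}\label{r:scope} We clarify the scope of Theorem \ref{t:exact}.
\begin{enumerate}
\item In the hard instances, all operators are nonzero and each $g_i^*$ is finite everywhere. They therefore satisfy the qualification condition of \cite[Problem 1.1]{VV}. Each block has an inert term, so the objective in \eqref{e:prob} is finite everywhere.
\item Condition \eqref{e:side} does not affect the leading constant in \eqref{e:answer}. For any $\kappa_0>0$, set $\chi_i=\max\{0,\mu_0o_iR_i/(\kappa_0^2S_i)-1\}$. In \eqref{e:chainO}, multiply $\rho_{k-1}$ by $1+\chi_i$ and take $\pi_j\equiv o_iR_iS_i/(k+2\chi_i)$. By \eqref{e:norms} and \eqref{e:beta}, the instance is admissible. The same proof gives
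\[
\Err\ge\sum_{i=1}^m\frac{o_iR_iS_i}{n_i+1+2\chi_i}.
\]
\item For ordinary infimal convolutions, $O_i=W_i=\Id$ and these products cost nothing. Only the terms $c_i=O(1/N_0^2)$ then remain in the upper bound. The slower order is thus caused by the operators $O_i$.
\end{enumerate}
\end{remark}

The instances above depend on the budgets. Our last result concerns one instance and all budgets at once.

\begin{theorem}\label{t:single}
Let $m=1$ and drop the index $i$. Consider the instances of Problem \ref{p:1}, possibly of infinite dimension, with $\|O\|\le o$, $\|\bar y\|\le R$ and $\|\bar v\|\le S$. Suppose that all data except $O$ are known. Consider methods that produce a sequence $(\widehat x_n)_{n\in\NN}$, where $\widehat x_n$ uses at most $n$ products with $O$.
\begin{enumerate}
\item There is a deterministic method such that $\sum_{n\ge1}\mu_0\|\widehat x_n-\bar x\|^2\le oRS$ on every instance.
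\item Let $(\varepsilon_n)_{n\in\NN}$ be nonnegative and nonincreasing with $\sum_{n\in\NN}\varepsilon_n<oRS$, and let $\delta>0$. For every randomized method, there is an instance with $F=h=(\mu_0/2)\|\cdot\|^2$ on which, with probability at least $1-\delta$,
\[
(\forall n\in\NN)\qquad\mu_0\|\widehat x_n-\bar x\|^2\ge\varepsilon_n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Run the updates \eqref{e:update} of case (b) for the term $(O,g)$ indefinitely, with $\lambda=oS/R$ and with $\widetilde v_j$ defined as follows. Let $(x_j,u_j)$ minimize the strongly convex function
\[
(x,u)\mapsto F(x)+\ell(u)+\scal{q_j}{Lx-Wu}+\frac\lambda{2o^2}\|Lx-r-Wu-Op_j\|^2.
\]
Set $s_j=Lx_j-r-Wu_j$ and $\widetilde v_j=q_j+\lambda o^{-2}(s_j-Op_j)$. Then $-L^*\widetilde v_j\in\partial F(x_j)$ and $W^*\widetilde v_j\in\partial\ell(u_j)$. The equality in \eqref{e:window}, together with \eqref{e:kkt} and \eqref{e:mono}, gives
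\[
E_j^+-E_j^-=4\lambda\scal{s_j-O\bar y}{\widetilde v_j-\bar v}\le-4\lambda\mu_0\|x_j-\bar x\|^2.
\]
By \eqref{e:step} and \eqref{e:init}, $\sum_{j\ge1}\mu_0\|x_j-\bar x\|^2\le2o^2S^2/(4\lambda)=oRS/2$. Since $x_j$ uses $2j-1$ products, we may take $\widehat x_0=0$ and $\widehat x_{2j-1}=\widehat x_{2j}=x_j$.

(ii): We may assume that $\varepsilon_0>0$. Choose $\eta\in\left]0,1\right[$ such that $\sum_n\varepsilon_n\le(1-\eta)oRS$, and set $\theta_k=(\varepsilon_{k-1}-\varepsilon_k)/(1-\eta)$ for $k\ge1$. Then
\begin{equation}\label{e:abel}
(1-\eta)\sum_{k>n}\theta_k=\varepsilon_n,\qquad\sum_{k\ge1}k\theta_k\le oRS.
\end{equation}
For each $k$ with $\theta_k>0$, take an independent chain with $k$ links, a dual last level, $\kappa=o$, $\pi_j\equiv\theta_k$ and $\rho_j\equiv oS/R$. Choose its dimension $D_k>2k$ so that $C_k/(D_k-2k)\le\eta\delta2^{-k}/k$.

Let $O$, $\bar y$ and $\bar v$ be the Hilbert direct sums of the operators $K$ and of the vectors $\bar p$ and $\bar v$ of these chains. By Lemma \ref{l:chain} and \eqref{e:abel}, $\|O\|\le o$, $\|\bar y\|\le R$ and $\|\bar v\|\le S$. Define $L$, $\bar x$, $r$ and $\omega$ chain by chain, as in the construction for $a_i$. The number $\beta^2=\mu_0oR/S$ is the same for all chains. Hence $L$ is bounded, and $\bar x=-L^*\bar v/\mu_0$, $r=L\bar x-O\bar y$ and $\omega=O^*\bar v$ have finite norms. Let $g=\scal{\omega}{\cdot}+\iota_{\{\|\cdot\|\le R\}}$ and let $(W,\ell)$ be inert. Then \eqref{e:kkt} holds, and $O$ is the only random datum.

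Let the superscript $(k)$ denote the component of $\HH$ attached to the $k$th chain, so that $\mu_0\|\bar x^{(k)}\|^2=\theta_k$. For $n<k$, Lemma \ref{l:hidden}, Markov's inequality and \eqref{e:line} show that
\[
\mu_0\|\widehat x_n^{(k)}-\bar x^{(k)}\|^2\ge(1-\eta)\theta_k
\]
except with probability at most $\delta2^{-k}/k$. With probability at least $1-\delta$, these inequalities hold for all pairs $n<k$. Summing over $k>n$ and using \eqref{e:abel} then gives $\mu_0\|\widehat x_n-\bar x\|^2\ge\varepsilon_n$ for every $n$. By Fubini's theorem, there is a realization of $O$ for which this event has probability at least $1-\delta$ over the seed.
\end{proof}

\begin{remark} We close by comparing these results with earlier work.
\begin{enumerate}
\item Theorem \ref{t:single} shows that the square summability \eqref{e:l2} of \cite{VV} is the best possible conclusion of its kind. For example, take $\varepsilon_n$ proportional to $1/((n+2)\log^2(n+2))$. Every deterministic fully split method then has an instance on which $\sum_n\|\widehat x_n-\bar x\|^p=+\infty$ for all $p\in\left]0,2\right[$.
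\item In the variables $(x,y,u)$, Problem \ref{p:1} is strongly convex on a subspace only. Valkonen and Pock \cite{VP} asked whether the strongly convex component of such a problem can be computed at the accelerated rate, and they obtained mixed rates $O(1/N^2)+O(1/N)$. Theorem \ref{t:exact} shows that the term of order $1/N$ cannot be removed in general, and it gives the constant of this term in our setting.
\item Ouyang and Xu \cite{OX} proved lower bounds of the optimal orders for deterministic first-order methods on bilinear saddle problems, in the convex and in the fully strongly convex cases. Their bounds hold up to constant factors and concern one operator.
\item For deterministic methods, the lower bound in Theorem \ref{t:exact}(iii) is essentially Nemirovsky's bound for linear operator equations \cite{Nem}. Lemma \ref{l:hidden} extends it to randomized methods with the same constant.
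\item Randomized lower bounds for matrix-vector products were proved in \cite{Chewi,DEM}. Those of \cite{DEM}, for linear systems with a given condition number, match the upper bounds within a factor of about four. Lemma \ref{l:hidden} is a linear analogue of pointer chasing \cite{NW}. It loses no constant, at the price of a very large dimension.
\item We do not know the exact value of $\Err$ when two of $a_i,b_i,c_i$ are nonzero for the same $i$. In that case \eqref{e:main} determines it within a factor of three.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{ChP11} A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, \emph{J. Math. Imaging Vision} 40 (2011).
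\bibitem{ChP16} A. Chambolle and T. Pock, On the ergodic convergence rates of a first-order primal-dual algorithm, \emph{Math. Program.} 159 (2016).
\bibitem{Chari} G. M. Chari, U. Jang, E. K. Ryu and B. A\c{c}{\i}kme\c{s}e, Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions, preprint, 2026.
\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query lower bounds for log-concave sampling, \emph{J. ACM} 71 (2024).
\bibitem{CP12} P. L. Combettes and J.-C. Pesquet, Primal-dual splitting algorithm for solving inclusions with mixtures of composite, Lipschitzian, and parallel-sum type monotone operators, \emph{Set-Valued Var. Anal.} 20 (2012).
\bibitem{Condat} L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, \emph{J. Optim. Theory Appl.} 158 (2013).
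\bibitem{DY} D. Davis and W. Yin, A three-operator splitting scheme and its optimization applications, \emph{Set-Valued Var. Anal.} 25 (2017).
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.
\bibitem{Lan} G. Lan, Gradient sliding for composite optimization, \emph{Math. Program.} 159 (2016).
\bibitem{Nem} A. S. Nemirovsky, Information-based complexity of linear operator equations, \emph{J. Complexity} 8 (1992).
\bibitem{Nguyen} N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn and A. Gasnikov, Complexity of multiblock convex-concave saddle-point problems with general smooth coupling, arXiv:2610.12656, 2026.
\bibitem{NS} G. Niemeyer and J.-J. E. Slotine, Stable adaptive teleoperation, \emph{IEEE J. Oceanic Eng.} 16 (1991).
\bibitem{NW} N. Nisan and A. Wigderson, Rounds in communication complexity revisited, \emph{SIAM J. Comput.} 22 (1993).
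\bibitem{OV} D. O'Connor and L. Vandenberghe, On the equivalence of the primal-dual hybrid gradient method and Douglas--Rachford splitting, \emph{Math. Program.} 179 (2020).
\bibitem{OX} Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, \emph{Math. Program.} 185 (2021).
\bibitem{VP} T. Valkonen and T. Pock, Acceleration of the PDHGM on partially strongly convex functions, \emph{J. Math. Imaging Vision} 59 (2017); arXiv:1511.06566.
\bibitem{Vu13} B. C. V\~u, A splitting algorithm for dual monotone inclusions involving cocoercive operators, \emph{Adv. Comput. Math.} 38 (2013).
\bibitem{VV} B. C. V\~u and N. X. V\~u, An algorithm for solving structured problems involving $L$-infimal convolutions, arXiv:2611.23100, 2026.
\end{thebibliography}
\end{document}
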